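# Counting the Local Minima of Nonconvex Penalised Regression under High Dimensions: the Role of Moderate Signals

Claude

*Autonomous unpublished manuscript*

A nonconvex penalised regression may have many local minima, and its user has little control over which one is returned. The paper *Nonconvex Penalised Regression and Post-Selection Least Squares Estimation under High Dimensions* (hereafter NPR) studies these minima when there are many weak signals and boundedly many others. We ask how many minima there can be, without bounding the number of signals and without assuming that the curvature of the loss dominates the concavity of the penalty.

Under a sparse eigenvalue condition, the worst-case number of sparse strict local minima is $e^{\Theta(k)}$, where $k$ is the number of *moderate* signals. The dimension and the numbers of strong and weak signals do not enter. All the selected models lie in a list that does not depend on the noise. It follows that post-selection least squares is controlled over all these minima at once with no $\log p$ factor, and that they can all be computed in time $e^{O(k)}$ times a polynomial.

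Section 1 states the results and shows that they are sharp. Section 2 contains the proofs.

## 1 Main results

### 1.1 Theory under moderate signals

Let $Y=X\beta_0+\epsilon$, where $X$ is $n\times p$ and $\hat C=X^\top X/n$ has unit diagonal. Write $\|\cdot\|$ for the Euclidean norm, and $v_I$ for $v$ with its coordinates outside $I$ set to zero. Consider

$$Q(\beta)=\mathcal L(\beta)+\sum_{j=1}^p\rho(|\beta_j|),\qquad \mathcal L(\beta)=\frac{\|Y-X\beta\|^2}{2n},\qquad g(\beta)=-\nabla\mathcal L(\beta).$$

Fix $\lambda>0$, $a\ge1$ and an integer $m\ge1$. A vector is *sparse* if it has at most $m$ nonzero coordinates. We call $\beta$ a *solution* if, for every $j$,

$$\begin{cases}|g_j(\beta)|\le\lambda,&\\ g_j(\beta)=0&\text{if }|\beta_j|>a\lambda,\\ \operatorname{sgn}(\beta_j)\,g_j(\beta)\ge(\lambda-|\beta_j|/a)_+&\text{if }\beta_j\ne0.\end{cases}\tag{1.1}$$

Every stationary point for the following penalties is a solution:

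- SCAD, with $\rho'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ (Fan and Li, 2001);
- MCP, with $\rho'(t)=(\lambda-t/a)_+$ (C.-H. Zhang, 2010);
- the family in NPR, whose $\lambda/(2n)$ and $\alpha\kappa$ are our $\lambda$ and $a\lambda$.

With $a=1$, so is every coordinatewise minimum for the $\ell_0$ penalty $\rho(t)=\lambda^2\mathbf 1\{t\ne0\}/2$.

Our only condition on the design is the sparse Riesz condition, with arbitrary constants $0<\underline c\le1\le\bar c$.

**(A1)** $\ \underline c\|v\|^2\le v^\top\hat Cv\le\bar c\|v\|^2$ whenever $v$ has at most $3m$ nonzero coordinates.

For sub-Gaussian covariates with a well-conditioned covariance matrix, (A1) holds with high probability for some $m\asymp n/\log p$.

Let $\hat b(S)$ and $\theta(S)$ be the ordinary least squares (OLS) coefficients of $Y$ and of $X\beta_0$ on the variables in $S$, padded with zeros. Thus $\theta(S)$ holds the effects in $S$, adjusted for the omitted variables.

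Fix disjoint sets $H$ and $B$, which index the strong and the moderate signals. All other signals are called weak. Put

$$\mathcal A_0=H\cup B,\qquad s=|\mathcal A_0|\le m,\qquad k=|B|,\qquad\theta_0=\theta(\mathcal A_0),$$

$$\lambda_*=\lambda\min(1,a\underline c),\qquad L=a+3/\underline c.$$

For $\delta\in(0,1]$, define the event

$$\Omega=\Big\{\big\|g\big(\hat b(\mathcal A_0)\big)\big\|_\infty\le\lambda_*-\delta\lambda,\quad\min_{j\in H}|\hat b_j(\mathcal A_0)|\ge2L\lambda\Big\}.$$

Nothing is assumed about the sizes of the signals in $B$. Throughout, $C$ denotes a sufficiently large constant that depends only on $(\underline c,\bar c,\delta)$ and may change between occurrences.

**Remark 1.** The weak signals affect the first requirement in $\Omega$ only through the vector $\hat C(\beta_0-\theta_0)$. Its maximum norm $\omega$ is at most their total magnitude $\sum_{j\notin\mathcal A_0}|\beta_{0j}|$, the quantity $B_0$ of NPR. Suppose that (A1) holds, $\epsilon\sim N(0,\sigma^2I)$, $\min_{j\in H}|\theta_{0j}|\ge3L\lambda$ and

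$$\omega+\sigma\sqrt{2\log p/n}\le\lambda_*-\delta\lambda.$$

A union bound over the coordinates then gives $\mathbb P(\Omega)\ge1-(\pi\log p)^{-1/2}$. The usual order of $\lambda$ is therefore allowed.

**Theorem 1.** *Assume (A1) and $m\ge Ck$. There is a family $\mathscr K$ of sets of size at most $m$, determined by $(\hat C,H,B,m,\underline c,\bar c,\delta)$, such that*

$$|\mathscr K|\le e^{Ck}\qquad\text{and}\qquad|S\,\triangle\,\mathcal A_0|\le Ck\quad\text{for all }S\in\mathscr K,$$

*and such that the following hold on $\Omega$.*

*(i) Every sparse solution $\beta$ has $\operatorname{supp}(\beta)\in\mathscr K$ and $\|\beta-\hat b(\mathcal A_0)\|\le C\sqrt k\,\lambda$.*

*(ii) For SCAD and MCP, $Q$ has at most $e^{Ck}$ sparse strict local minima.*

**Remark 2.** Uniqueness is known when restricted curvature dominates the concavity of the penalty (C.-H. Zhang, 2010; Zhang and Zhang, 2012; Loh and Wainwright, 2017). Kim and Kwon (2012) and Wang et al. (2013) treat sparse local minima under minimum signal conditions, and the latter bound their distance from the oracle. Error bounds governed by the number of small signals appear in T. Zhang (2010) and Feng and Zhang (2019).

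The case $k=0$ and the distance bound in (i) are variants of those results. Such localisation still leaves up to $p^{Ck}$ candidate models. The contribution of Theorem 1 is the count $e^{Ck}$. We know of no earlier bound that is free of $p$ in the regime of multiple minima.

**Remark 3.** Lemma S.1 of NPR shows that the selectable sets asymptotically form a non-random collection, for models of bounded size and after excluding boundary configurations of the signals. Theorem 1 gives a non-random collection containing them for every configuration and for growing models. The same $\mathscr K$ serves every penalty and every $(\lambda,a)$ for which $\Omega$ holds, so these may be chosen from the data.

Independence of the dimension extends beyond least squares. For a general differentiable loss, let $\hat b(\mathcal A_0)$ minimise $\mathcal L$ over vectors supported on $\mathcal A_0$, and replace (A1) by the following condition.

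**(A1′)** On every coordinate subspace of dimension at most $3m$, $\mathcal L$ is $\underline c$-strongly convex and has a $\bar c$-Lipschitz gradient.

**Theorem 2.** *Assume (A1′) and $m\ge Ck$. On $\Omega$, the sparse solutions have at most $(k+1)^{Ck}$ distinct supports.*

**Remark 4.** Under (A1), Theorem 2 applies to canonical generalised linear models if the oracle and the solutions counted have linear predictors in a fixed compact interval. It suffices to continue the cumulant function quadratically outside that interval, with corresponding changes to the constants.

### 1.2 Post-selection OLS estimator and adjusted effects

We compare the estimation error of each refit with that of the oracle. Define

$$\mathcal E=\max_{S\in\mathscr K}\big\|\{\hat b(S)-\theta(S)\}-\{\hat b(\mathcal A_0)-\theta_0\}\big\|,$$

with $\mathcal E=0$ if (A1) fails. On $\Omega$, this maximum covers every sparse solution, however it was chosen.

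**Theorem 3.** *Let $m\ge Ck$ and $t>0$, and let $\epsilon$ be independent of $X$.*

*(i) If $\mathbb E\exp(v^\top\epsilon)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$, then*

$$\mathbb P\big\{\mathcal E>C\sigma\sqrt{(k+t)/n}\big\}\le e^{-t}.$$

*(ii) Suppose that $OX$ has the law of $X$ for every orthogonal $O$, as for centred Gaussian covariates after column normalisation. Then the bound in (i) holds for every error distribution, with $\sigma^2=\|\epsilon\|^2/n$.*

*(iii) For any design and any i.i.d. errors,*

$$\mathbb P\big\{\mathcal E>e^{Ck}\sigma\sqrt{t/n}\big\}\le1/t,\qquad\text{where }\sigma^2=\max\Big\{\frac{\|\epsilon\|^2}{n-1},\frac{(\sum_i\epsilon_i)^2}{n}\Big\}.$$

**Remark 5.** Belloni and Chernozhukov (2013, Theorem 4) incur a term $\sigma\sqrt{\hat m\log p/n}$ for $\hat m$ wrongly selected variables. Bounds uniform over all submodels of size $s$ have order $\sqrt{s\log(ep/s)/n}$ (Kuchibhotla et al., 2023). Those results allow arbitrary selectors. For local minima, Theorem 3 shows that the stochastic cost of selection involves neither $p$ nor $s$. The target is $\theta(S)$, which equals $\beta_0$ when $S$ contains the support of $\beta_0$.

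**Remark 6.** For centred errors with tail index $\gamma\in(1,2)$, the $\sigma$ in (iii) satisfies $\sigma/\sqrt n=O_p(n^{1/\gamma-1})$. This is the oracle rate found in NPR. When $k$ is bounded, each coefficient attains it uniformly over $S\in\mathscr K$, for any number of strong signals.

For $z>0$, let $\pi(S)$ be the proportion of $j\in S$ for which the classical interval

$$\hat b_j(S)\pm z\sigma\{(\hat C_{SS}^{-1})_{jj}/n\}^{1/2}$$

contains $\theta_j(S)$.

**Corollary 1.** *(Average coverage) Assume (A1) with fixed constants, $m\ge Ck$ and $\epsilon\sim N(0,\sigma^2I)$. If $s\to\infty$ and $k=o(s)$, then*

$$\max_{S\in\mathscr K}\big|\pi(S)-\{2\Phi(z)-1\}\big|\to0\quad\text{in probability}.$$

**Remark 7.** Zhao et al. (2021) justify classical intervals after the Lasso when the selected set is asymptotically deterministic. Corollary 1 concerns average coverage, and permits an adversarial choice among exponentially many selected sets.

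### 1.3 Computation

**Theorem 4.** *Let $\rho$ be SCAD, MCP or the $\ell_0$ penalty. Assume (A1), $m\ge Cs$ and $\Omega$. There is a deterministic algorithm with rational input $(\hat C,X^\top Y/n,\lambda,a,\underline c,\bar c,\delta)$ whose running time is $e^{Ck}$ times a polynomial in the input length, and which returns a list with the following properties.*

*(i) The list contains every sparse strict local minimum for SCAD and MCP, and every sparse coordinatewise minimum for $\ell_0$.*

*(ii) If $8\bar c\,Q(\hat b(\mathcal A_0))<m\lambda^2$, the list contains a global minimiser of $Q$ over $\mathbb R^p$.*

The algorithm is not given $H$, $B$ or $k$. When $m\asymp n/\log p$ and $m\ge Cas$, the condition in (ii) holds once $\lambda$ is a large multiple of $\hat\sigma\sqrt{\log p/n}$, where $\hat\sigma^2=2\mathcal L(\hat b(\mathcal A_0))$.

**Proposition 1.** *Fix any of the three penalties, with $a$ rational. For suitable fixed $(\underline c,\bar c,\delta)$, global minimisation is NP-hard on inputs satisfying all the hypotheses of Theorem 4. Under the exponential time hypothesis, the factor $e^{Ck}$ cannot be replaced by $e^{o(k)}$.*

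**Remark 8.** Concave penalised regression is strongly NP-hard in general (Chen et al., 2017), and exact methods rely on mixed integer programming (Bertsimas et al., 2016; Liu et al., 2016). Theorem 4 shows that, under (A1), the exponential cost is confined to the moderate signals.

### 1.4 Examples

Take $\lambda=1$, $\tau=4a$ and $\nu=1/(200a)$. Let $G$ be the $2\times2$ correlation matrix with off-diagonal entry $1-\nu$. In Examples 1–3 the penalty is SCAD or MCP and $\underline c=\nu$, so $\lambda_*=1/200$.

An OLS fit on linearly independent columns is a strict local minimum if its nonzero coefficients exceed $a$ in magnitude and $|g_j|<1$ elsewhere. We use this fact in the first three examples.

**Example 1.** *(The count is attained)* Let $\hat C$ be block diagonal, with $k/2$ copies of $G$ and an identity block. Give each paired variable the coefficient $\tau/(2-\nu)$. Give the other variables coefficients that are zero or exceed $3L$. If $\|X^\top\epsilon/n\|_\infty\le1/800$, then $\Omega$ holds with $\delta=1/400$.

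Fit OLS to $H$ and to either variable of each pair. The retained coefficients exceed $a$, and each omitted variable has $|g_j|\le\nu\tau+1/400<1$. This gives $2^{k/2}$ strict local minima.

With Gaussian errors, retain in each pair the variable with the larger $|X_j^\top\epsilon|$. Its interval has a fixed coverage probability below $2\Phi(z)-1$. Hence Corollary 1 can fail when $k\asymp s$.

**Example 2.** *(The upper eigenvalue is needed)* Use instead $k$ blocks of $d$ variables. Within each block, let all correlations be $1-\nu$ and let there be one signal, of size $\tau$. Under the same noise bound, any choice of one variable per block leaves $|g_j|\le2\nu\tau+1/400<1$. There are $d^k$ strict local minima, although $\Omega$ holds and every eigenvalue is at least $\nu$.

**Example 3.** *(The level $\lambda_*$ cannot be raised)* Let $\mathcal A_0=\emptyset$, and let $\hat C$ consist of $p/2$ copies of $G$. Let $X^\top Y/n$ equal $(\zeta,-\zeta)$ on each pair, where $\lambda_*<\zeta<1$. Each pair has the strict local minima $0$ and $(\zeta/\nu)(1,-1)$. There are at least $\binom{p/2}{\lfloor m/2\rfloor}$ sparse strict local minima, although $k=0$.

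**Example 4.** *(General losses need $k\log k$ in the exponent)* Use MCP, and fix a large $R$ depending only on $a$. By a volume argument, $(0,a/2)^k$ contains $N\ge(c\sqrt k)^k$ points $u_1,\dots,u_N$ at mutual distances above $2R$, where $c=c(a)>0$.

Let $\chi$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $(u,v)\in\mathbb R^k\times\mathbb R^N$, put

$$\mathcal L(u,v)=\frac{\|u-a\mathbf 1\|^2}{2a}+\frac{\|v\|^2}{2}-\sum_{i=1}^N2av_i\,\chi\Big(\frac{\|u-u_i\|^2+v_i^2}{R^2}\Big).$$

The summands have disjoint supports and Hessians of norm $O(a/R)$. Thus (A1′) holds with $\underline c=1/(2a)$ and $\bar c=2$. For large $k$ the gradient vanishes at $(a\mathbf 1,0)$, so $\Omega$ holds with $H=\emptyset$, $B=\{1,\dots,k\}$ and $\delta=1/4$.

Consider the point with $u=u_i$, $v_i=2a$ and all other coordinates of $v$ zero. Near it, $Q$ is constant in $u$ and is minimised in $v$ at that point. This gives $N$ local minima with distinct supports.

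### 1.5 Concluding remarks

The number of moderate signals determines a sequence of phases.

(a) If $k=0$, the oracle is the only sparse solution.

(b) If $k=O(1)$, boundedly many models can be selected. Their refits all have the oracle componentwise rate for adjusted effects, even under heavy tails.

(c) If $k=O(\log p)$, all sparse strict local minima can be listed in polynomial time.

(d) If $k=o(s)$, classical intervals have correct average coverage at every sparse solution under Gaussian errors.

The results do not cover solutions with more than $m$ nonzero coordinates. We have not optimised $C$, which the proofs give as a polynomial in $\bar c$, $1/\underline c$ and $1/\delta$.

## 2 Proofs

Rescale so that $\lambda=1$. We repeatedly use the following counting fact:

$$\|w_I\|\le r\ \text{ for all }|I|\le m,\quad r^2/t^2<m\quad\Longrightarrow\quad\#\{j:|w_j|\ge t\}\le r^2/t^2.\tag{2.1}$$

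Otherwise some set of at most $m$ such coordinates would have norm above $r$.

### 2.1 Proof of Theorem 1

We first change variables so that a false inclusion and the shrinkage of a strong signal play the same role. Lemma 1 shows that no set of such deviations can sustain itself. They must therefore arise in a cascade that starts from $B$ and decays geometrically. Lemma 2 counts the possibilities at each step.

The stepwise encoding is in the spirit of the container method (Kleitman and Winston, 1982; Balogh et al., 2015). Lemma 2 uses the link between Gaussian small balls and entropy (Kuelbs and Li, 1993). Until Lemma 2 we assume only (A1′), which for least squares is (A1).

Call $(b,H,B)$ an *anchor with margin $\delta$* if $H$ and $B$ are disjoint, $\operatorname{supp}(b)\subseteq H\cup B$, $|H\cup B|\le m$, and $z=g(b)$ satisfies

$$z_j=0\text{ and }|b_j|\ge L\ \text{ on }H,\qquad|z_j|\le1\ \text{ on }B,\qquad|z_j|\le\lambda_*-\delta\ \text{ elsewhere}.$$

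On $\Omega$, $(\hat b(\mathcal A_0),H,B)$ is an anchor. The argument below applies to any anchor, with $k=|B|$.

Put $\Gamma(h)=z-g(b+h)$. Let $T\supseteq H\cup B$ with $|T|\le2m$. For $x$ supported on $T$, let $J(x)$ be the vector $h$ satisfying

$$h_j=x_j\quad(j\notin H),\qquad\Gamma(h)_j=x_j\quad(j\in H).$$

It exists and is unique, because these are the first-order conditions of a strongly convex problem in $h_H$. Define

$$M(x)_j=J(x)_j\quad(j\in H),\qquad M(x)_j=\Gamma(J(x))_j\quad(j\notin H).$$

Then $J(0)=M(0)=0$. For least squares, $\Gamma(h)=\hat Ch$, and $M$ is a matrix depending only on $\hat C$ and $H$.

For $x,x'$ supported on $T$, write

$$u=J(x)-J(x'),\qquad w=\Gamma(J(x))-\Gamma(J(x')).$$

By (A1′), $\underline c\|u\|^2\le u^\top w$, and $\|w_I\|\le\bar c\|u\|$ whenever $|I\setminus T|\le m$. For each $j$, the numbers $u_j$ and $w_j$ equal $(x-x')_j$ and $(M(x)-M(x'))_j$ in some order. Hence both $\|x-x'\|$ and $\|(M(x)-M(x'))_I\|$ are at most $2\bar c\|u\|$, and

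$$\underline c\|u\|^2\le u^\top w\le2\bar c\|u\|\,\|x-x'\|.$$

With $K=4\bar c^2/\underline c$, we obtain

$$\|x-x'\|\le2\bar c\|u\|,\qquad\|(M(x)-M(x'))_I\|\le K\|x-x'\|\quad\text{if }|I\setminus T|\le m.\tag{2.2}$$

Now let $\beta$ be a sparse solution. Put $h=\beta-b$ and $T=H\cup B\cup\operatorname{supp}(\beta)$. Its set of deviations is

$$D=\{j\in H:|\beta_j|\le a\}\cup\{j\notin H\cup B:\beta_j\ne0\}.$$

Define $x_j=\Gamma(h)_j$ on $H$ and $x_j=h_j$ off $H$. Then $J(x)=h$, and (1.1) shows that $x$ is supported on $B\cup D$.

**Lemma 1.** *There is a constant $C_1=C_1(\underline c,\bar c,\delta)$ such that, for every $U\subseteq D$,*

$$|U|+\|x_U\|^2\le C_1\sum_{j\in U}\big(|M(x-x_U)_j|-\delta/2\big)_+^2,\tag{2.3}$$

*and*

$$\|h\|^2+\|x\|^2+|B\cup D|\le C_1k.\tag{2.4}$$

*Proof of Lemma 1.* Put $\eta=\delta/6$. Take $x'$ supported on $T$, let $f=M(x')$, and define $u,w$ as above. We claim that every $j\in D$ with $x'_j=0$ satisfies

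$$u_jw_j\le(1-\eta)\underline c\,u_j^2+|u_j|(|f_j|-\delta/2),\qquad\delta\le|u_j|+|w_j|+|f_j|.\tag{2.5}$$

Suppose first that $j\notin H$. Then $u_j=\beta_j\ne0$ and $w_j=\Gamma(h)_j-f_j$. For all $t\ge0$ we have $(1-t/a)_++\underline ct\ge\lambda_*$. Therefore

$$\operatorname{sgn}(u_j)\Gamma(h)_j\le\lambda_*-\delta-(1-|u_j|/a)_+\le\underline c|u_j|-\delta.$$

This gives the second inequality in (2.5). The left side is also at most $2$. Averaging the two bounds with weights $1-\eta$ and $\eta$ gives

$$\operatorname{sgn}(u_j)\Gamma(h)_j\le(1-\eta)\underline c|u_j|-\delta/2,$$

which implies the first inequality.

Suppose next that $j\in H$. Then $|w_j|=|g_j(\beta)|\le1$, $u_j=h_j-f_j$ and $|h_j|\ge L-a=3/\underline c$. Consequently

$$(1-\eta)\underline c|u_j|+|f_j|\ge(1-\eta)\underline c|h_j|\ge5/2\ge|w_j|+\delta/2.$$

Both inequalities in (2.5) follow.

Take $x'=x-x_U$, and denote the sum in (2.3) by $\phi^2$. The product $u_jw_j$ vanishes off $U$. Summing the first inequality in (2.5) yields

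$$\underline c\|u\|^2\le(1-\eta)\underline c\|u\|^2+\phi\|u\|,$$

so $\|u\|\le\phi/(\eta\underline c)$. By (2.2), $\|x_U\|\le2\bar c\|u\|$. The second inequality in (2.5) gives

$$(\delta/2)|U|^{1/2}\le(1+\bar c)\|u\|+\phi.$$

This proves (2.3).

Now take $x'=0$. Since $|\Gamma(h)_j|\le2$ on $B$, the same summation gives

$$\underline c\|h\|^2\le(1-\eta)\underline c\|h\|^2+2\sqrt k\,\|h\|.$$

Thus $\|h\|$, and by (2.2) also $\|x\|$, is at most $C\sqrt k$. Finally, (2.3) with $U=D$ and (2.2) give $|D|\le C\|x_B\|^2\le Ck$. Enlarging $C_1$ proves (2.4). □

For the rest of this subsection the loss is least squares, so $M$ is linear. Let $\mathcal N(\Delta,r)$ be the family of sets $F$ for which some vector $v$ satisfies

$$\operatorname{supp}(v)\subseteq\Delta,\qquad\|v\|^2\le r,\qquad|(Mv)_j|\ge1\ \text{ for all }j\in F.$$

**Lemma 2.** *If $|\Delta|\le r$ and $16K^2r<m$, then every member of $\mathcal N(\Delta,r)$ has at most $K^2r$ elements, and*

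$$|\mathcal N(\Delta,r)|\le\exp(15K^2r).$$

*Proof of Lemma 2.* If $\Delta=\emptyset$, the family is $\{\emptyset\}$. Otherwise put $R=K^2r$, so that $R\ge16$. The bound $|F|\le R$ follows from (2.1) and (2.2).

Let $\xi$ have independent $N(0,(2K)^{-2})$ coordinates on $\Delta$ and vanish elsewhere. By (2.2), each $(M\xi)_j$ has standard deviation at most $1/2$. Fix $F\in\mathcal N(\Delta,r)$ with witness $v$, and let

$$V=\{y:|(My)_j|\le1/2\text{ for all }j\in F\}.$$

The inequality of Šidák (1967) states that every centred Gaussian vector $Z$ satisfies

$$\mathbb P(|Z_j|\le t_j\text{ for all }j)\ge\prod_j\mathbb P(|Z_j|\le t_j).$$

Hence $\mathbb P(\xi\in V)\ge0.68^{|F|}\ge e^{-R/2}$. Because $V$ is symmetric,

$$\mathbb P(\xi\in v+V)=e^{-2K^2\|v\|^2}\,\mathbb E\big[\mathbf 1\{\xi\in V\}\cosh(4K^2v^\top\xi)\big]\ge e^{-5R/2}.$$

On this event, $F$ is contained in $N(\xi)=\{j:|(M\xi)_j|\ge1/2\}$.

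Since $\mathbb E\exp(K^2\|\xi\|^2)=2^{|\Delta|/2}$, we also have

$$\mathbb P(K^2\|\xi\|^2>4R)\le e^{-7R/2}\le e^{-5R/2}/2.$$

When $K^2\|\xi\|^2\le4R$, (2.1) and (2.2) give $|N(\xi)|\le16R$. Every $F$ in the family therefore satisfies

$$\mathbb P\{F\subseteq N(\xi),\ |N(\xi)|\le16R\}\ge e^{-5R/2}/2.$$

The sum of these probabilities over $F$ is at most $2^{16R}$. Thus $|\mathcal N(\Delta,r)|\le2e^{5R/2}2^{16R}\le e^{15R}$. □

We now construct the cascade. Put $\delta_t=\delta/\{4(t+1)^2\}$, so that $\sum_{t\ge0}\delta_t<\delta/2$. Set $\Delta_0=B$, $U_{-1}=B\cup D$ and $U_0=D$. For $t\ge0$, define

$$\Delta_{t+1}=\{j\in U_t:|(Mx_{\Delta_t})_j|\ge\delta_t\},\qquad U_{t+1}=U_t\setminus\Delta_{t+1}.$$

Let $E_t=|U_t|+\|x_{U_t}\|^2$.

We have $x-x_{U_t}=\sum_{i\le t}x_{\Delta_i}$. If $j\in U_t$, then $|(Mx_{\Delta_i})_j|<\delta_i$ for all $i<t$, and hence

$$\big(|M(x-x_{U_t})_j|-\delta/2\big)_+\le|(Mx_{\Delta_t})_j|.$$

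It follows from (2.3) and (2.2) that

$$E_t\le C_1K^2\|x_{\Delta_t}\|^2\le C_1K^2(E_{t-1}-E_t).$$

Thus $E_t\le qE_{t-1}$, where $q=C_1K^2/(1+C_1K^2)<1$. By (2.4),

$$|\Delta_t|+\|x_{\Delta_t}\|^2\le E_{t-1}\le C_1kq^t.$$

In particular, $U_t$ is eventually empty, so $D=\bigcup_{t\ge1}\Delta_t$. Put $r_t=C_1kq^t/\delta_t^2$. Using $x_{\Delta_t}/\delta_t$ as a witness, we see that

$$\Delta_0=B,\qquad|\Delta_t|\le C_1kq^t,\qquad\Delta_{t+1}\in\mathcal N(\Delta_t,r_t)\quad(t\ge0).\tag{2.6}$$

Let $\mathscr D$ be the family of unions $\bigcup_{t\ge1}\Delta_t$ over all sequences satisfying (2.6). Its definition involves neither $Y$ nor the penalty. Since $\sum_tr_t\le Ck$, Lemma 2 applies at every step when $m\ge Ck$. Therefore

$$|\mathscr D|\le\exp\Big(15K^2\sum_tr_t\Big)\le e^{Ck},$$

and each member of $\mathscr D$ has at most $Ck$ elements. Define

$$\mathscr K=\{S:|S|\le m,\ S\,\triangle\,H\subseteq B\cup D\text{ for some }D\in\mathscr D\}.$$

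This family has the stated properties and contains $\operatorname{supp}(\beta)$. Together with (2.4), this proves (i).

For (ii), the function $t\mapsto\rho(|t|)$ is quadratic on each open interval cut out by the knots $0,\pm1,\pm a$. A *pattern* consists of a set $D\in\mathscr D$ and the assignment of a knot or an interval to each $j\in B\cup D$. There are at most $e^{Ck}$ patterns. Each defines a linear system:

- $\beta_j=0$ outside $H\cup B\cup D$;
- $\beta_j$ equals its knot if it is assigned one;
- $g_j(\beta)$ equals the derivative of the assigned quadratic piece if $j$ is assigned an interval;
- $g_j(\beta)=0$ on $H\setminus D$.

Every sparse local minimum solves the system of its own pattern. The matrix of that system is the Hessian of $Q$ in the free coordinates, which is positive definite at a strict local minimum. Each pattern thus accounts for at most one strict local minimum. □

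### 2.2 Proof of Theorem 2

Lemma 1 was proved under (A1′), and it settles the case $k=0$. Let $k\ge1$.

By (2.3), every nonempty $U\subseteq D$ contains an index $j$ with $|M(x-x_U)_j|>\delta/2$. We can therefore order $D$ as $j_1,\dots,j_d$ so that

$$|M(x_{T_{i-1}})_{j_i}|>\delta/2,\qquad\text{where }T_i=B\cup\{j_1,\dots,j_i\}.$$

Round each coordinate of $x$ towards zero to a multiple of $\delta/(4K\sqrt{C_1k})$, and call the result $\tilde x$. By (2.4), $\|x-\tilde x\|\le\delta/(4K)$, and each rounded coordinate has at most $Ck$ possible values. By (2.2),

$$|M(\tilde x_{T_{i-1}})_{j_i}|>\delta/4.$$

Given $\tilde x_{T_{i-1}}$, (2.1) and (2.2) leave at most $Ck$ choices for $j_i$.

Specify successively $d$, $\tilde x_B$, $j_1$, $\tilde x_{j_1}$, $j_2$, and so on. Since $k+d\le C_1k$, there are at most $(Ck)^{Ck}$ possible sets $D$. Each is compatible with at most $2^{C_1k}$ supports. Enlarging $C$ gives the stated bound. □

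### 2.3 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Condition on a design satisfying (A1). This fixes $\mathscr K$. Let $P_S$ be the orthogonal projection onto the span of the columns in $S$, and put $A_S=P_S-P_{\mathcal A_0}$. By (A1),

$$\mathcal E^2\le(n\underline c)^{-1}\max_{S\in\mathscr K}\|A_S\epsilon\|^2.$$

Subtracting $P_{S\cap\mathcal A_0}$ from both projections expresses $A_S$ as a difference of two orthogonal projections, of ranks $|S\setminus\mathcal A_0|$ and $|\mathcal A_0\setminus S|$. Hence

$$\|A_S\|_{\rm op}\le1,\qquad\operatorname{tr}A_S^2\le|S\,\triangle\,\mathcal A_0|\le Ck.$$

For (i), take an independent $\xi\sim N(0,I_n)$. Then

$$\mathbb E\,e^{\|A_S\epsilon\|^2/(4\sigma^2)}=\mathbb E\,e^{\xi^\top A_S\epsilon/(\sqrt2\sigma)}\le\mathbb E\,e^{\|A_S\xi\|^2/4}\le e^{\operatorname{tr}(A_S^2)/2}.$$

Markov's inequality and a union bound over $\mathscr K$ prove (i).

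For (ii), note that $\mathcal E$ is a function of $(X^\top X,X^\top\epsilon)$. Its joint law with $\|\epsilon\|$ is therefore unchanged if $\epsilon$ is replaced by $O^\top\epsilon$, where $O$ is an independent uniformly distributed orthogonal matrix. Given $X$ and $\|\epsilon\|$, this vector is uniform on a sphere. It satisfies the hypothesis of (i) with $\sigma^2=\|\epsilon\|^2/n$.

For (iii), condition also on the unordered values of the errors. By exchangeability, their conditional second moment matrix has eigenvalue $(\sum_i\epsilon_i)^2/n$ along $\mathbf 1$. On the orthogonal complement it has eigenvalue $\sum_i(\epsilon_i-\bar\epsilon)^2/(n-1)$. Both are at most $\sigma^2$. The conditional expectation of $\max_S\|A_S\epsilon\|^2$ is thus at most $Ck|\mathscr K|\sigma^2$, and Markov's inequality applies. □

*Proof of Corollary 1.* Let $V_S$ be $\hat C_{SS}^{-1}$ padded with zeros. For $S'\subseteq S$, the matrix $V_S-V_{S'}$ is positive semidefinite, has rank $|S\setminus S'|$ and has norm at most $1/\underline c$. Hence

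$$\sum_j|(V_S-V_{\mathcal A_0})_{jj}|\le Ck\qquad(S\in\mathscr K).$$

Also, $(V_S)_{jj}\ge1$ for $j\in S$.

Fix $\zeta>0$. Call $j$ *regular* for $S$ if $j\in S\cap\mathcal A_0$ and both its estimation error and its standard error are within $\zeta\sigma/\sqrt n$ of those of the oracle. By the last display and Theorem 3(i), all but $O_p(k+1)=o_p(s)$ indices in $S\cup\mathcal A_0$ are regular, uniformly over $\mathscr K$.

Let $Z_j$ be the standardised oracle error. At a regular index, the interval covers if $|Z_j|\le z-(1+z)\zeta$, and it fails to cover if $|Z_j|>z+(1+z)\zeta$.

The $Z_j$ are standard normal, and their correlation matrix has norm at most $1/\underline c$. By the Gaussian Poincaré inequality, $s^{-1}\sum_j\psi(Z_j)$ has variance $O(1/s)$ for every Lipschitz $\psi$. Their empirical distribution therefore converges in probability to $N(0,1)$. Letting $\zeta\to0$ completes the proof. □

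### 2.4 Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* We first compute an anchor, using the multi-stage convex relaxation of T. Zhang (2010). Starting from $S_0=\emptyset$, let

$$\beta^t\in\operatorname*{argmin}_\beta\Big\{\mathcal L(\beta)+\sum_{j\notin S_t}|\beta_j|\Big\},\qquad S_{t+1}=\{j:|\beta_j^t|\ge L\}.$$

Each step is a convex quadratic program, which can be solved exactly in polynomial time (Kozlov et al., 1979).

Put $b=\hat b(\mathcal A_0)$, $z=g(b)$ and $W_t=B\cup(S_t\,\triangle\,H)$. Suppose that $|W_t|\le2s$, as is true for $t=0$. Write $h=\beta^t-b$ and $I=\mathcal A_0\cup S_t$, so that $\hat Ch=z-g(\beta^t)$.

The optimality conditions give $h_j(\hat Ch)_j\le-\delta|h_j|$ off $I$. They also give $(\hat Ch)_j=0$ on $I\setminus W_t$ and $|(\hat Ch)_j|\le1$ on $W_t$. Therefore

$$h^\top\hat Ch+\delta\|h_{I^c}\|_1\le|W_t|^{1/2}\|h\|.\tag{2.7}$$

Split $I^c$ into blocks of size $m$, in decreasing order of $|h_j|$. The norms of $h$ on all blocks after the first sum to at most

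$$\|h_{I^c}\|_1/\sqrt m\le\zeta\|h\|,\qquad\text{where }\zeta=\delta^{-1}(2s/m)^{1/2}.$$

Apply the lower bound in (A1) to $I$ together with the first block, and the upper bound to each remaining block. For $m\ge Cs$, this gives

$$(h^\top\hat Ch)^{1/2}\ge\big\{\underline c^{1/2}(1-\zeta)-\bar c^{1/2}\zeta\big\}\|h\|\ge(\underline c/2)^{1/2}\|h\|.$$

By (2.7),

$$\|h\|^2\le4|W_t|/\underline c^2,\qquad h^\top\hat Ch\le2|W_t|/\underline c.\tag{2.8}$$

Every $j\in W_{t+1}\setminus B$ has $|h_j|\ge L\ge3/\underline c$. Hence $|W_{t+1}|\le k+|W_t|/2$, which continues the induction. At $t=\lceil\log_2p\rceil+1$, both $|W_t|$ and $|W_{t+1}|$ are at most $2k$.

For this $t$, set $b'=\beta^t$, $H'=S_t\cap S_{t+1}$ and

$$B'=\{j\notin H':b'_j\ne0\ \text{ or }\ |g_j(b')|>\lambda_*-\delta/2\}.$$

We have $B'\cap I\subseteq W_t\cup W_{t+1}$. If $j\in B'\setminus I$, then $|g_j(b')|>\lambda_*-\delta/2$, because $b'_j\ne0$ forces $|g_j(b')|=1$. Thus $|(\hat Ch)_j|>\delta/2$ for these $j$.

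For $|F|\le m$, (A1) gives $\|(\hat Ch)_F\|^2\le\bar c\,h^\top\hat Ch$. It follows from (2.1) and (2.8) that $|B'|\le Ck$. Hence $(b',H',B')$ is an anchor with margin $\delta/2$.

Next, enumerate the sequences (2.6) for this anchor. To test whether $F\in\mathcal N(\Delta,r)$, minimise $\|v\|^2$ subject to $\operatorname{supp}(v)\subseteq\Delta$ and $\pm(Mv)_j\ge1$ on $F$. This is one convex quadratic program for each of the $2^{|F|}$ choices of signs.

The family $\mathcal N(\Delta,r)$ is closed under taking subsets. Growing its members one element at a time therefore lists it with at most $p|\mathcal N(\Delta,r)|$ tests. By Lemma 2, the whole of $\mathscr D$ is obtained in time $e^{Ck}$ times a polynomial.

Finally, solve every nonsingular pattern system from Section 2.1 and return the results. For $\ell_0$, use $0$ as the only knot, and note that a sparse coordinatewise minimum is the OLS fit on its support. This proves (i).

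For (ii), a global minimiser exists. For $\ell_0$ this is immediate. For SCAD and MCP it follows because a quadratic that is bounded below on a polyhedron attains its infimum there (Frank and Wolfe, 1956).

Let $\beta$ be a global minimiser. It satisfies (1.1), and all three penalties obey $\rho(t)\ge\min(t,a)/2$. So at most $4\sum_j\rho(|\beta_j|)$ coordinates have $|\beta_j|\ge a/2$. Every other nonzero coordinate has $|g_j(\beta)|\ge1/2$. Since $\|g(\beta)_F\|^2\le2\bar c\mathcal L(\beta)$ for $|F|\le m$, (2.1) bounds their number by $8\bar c\mathcal L(\beta)$. Altogether,

$$|\operatorname{supp}(\beta)|\le8\bar c\,Q(\beta)\le8\bar c\,Q(b)<m.$$

Thus every global minimiser is sparse.

Choose a global minimiser with as many coordinates at knots as possible. If the Hessian in its free coordinates were singular, we could move along a null direction, keeping $Q$ constant, until another coordinate reached a knot. This would contradict the choice. Its pattern system is therefore nonsingular, and it belongs to the list. □

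*Proof of Proposition 1.* Use $\tau$, $\nu$ and $G$ from Section 1.4. For one pair with $X^\top Y/n=(\tau,\tau)$, the objective is, up to a constant,

$$Q_0(\beta_1,\beta_2)=(y-\tau)^2/2-\nu\beta_1\beta_2+\rho(|\beta_1|)+\rho(|\beta_2|),\qquad y=\beta_1+\beta_2.$$

Assume without loss of generality that $\beta_1\ge\beta_2$.

If $|y-\tau|\ge2a$, then $|y|\le3|y-\tau|$, and

$$Q_0\ge(y-\tau)^2/2-\nu y^2/4>a\ge\rho(\infty).$$

Otherwise $\beta_1>a$ and $\beta_2<3a$. If $\beta_2>0$, then also $\beta_1<6a$ and $\rho(\beta_2)\ge\beta_2/6$. For either sign of $\beta_2$ we get $\nu\beta_1\beta_2\le\rho(|\beta_2|)/2$, so

$$Q_0\ge\rho(\infty)+(y-\tau)^2/2+\rho(|\beta_2|)/2.$$

The only minimisers of $Q_0$ are therefore $(\tau,0)$ and $(0,\tau)$, and $Q_0$ grows at least quadratically near them. It is lower semicontinuous and grows quadratically at infinity. Hence, for some $c=c(a)>0$, $Q_0-\min Q_0$ is everywhere at least $c$ times the squared distance to these two points.

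Take a loopless multigraph with $N$ vertices, adjacency matrix $A$ and maximum degree $d\ge1$. Choose a rational $\eta$ of polynomial bit length with $0<\eta<\min(c,\nu/2)/(d^2N)$. Set

$$\hat C=I_N\otimes G+\eta\,A\otimes I_2,\qquad X^\top Y/n=\tau\mathbf 1.$$

The spectrum of $\hat C$ lies in $[\nu/2,3]$, so (A1) holds for every $m$. Let $H=\emptyset$, and let $B$ contain all $k=2N$ variables. The oracle gradient is zero. All the hypotheses of Theorem 4 thus hold with $\delta=\nu/4$ and $m$ large.

Call $\beta$ a *corner* if each pair equals $(\tau,0)$ or $(0,\tau)$. A corner defines a cut of the graph. Its objective is a fixed constant plus $\eta\tau^2$ times the number of uncut edges.

At distance $r$ from the nearest corner, the objective minus its value at that corner is at least

$$cr^2-\eta d\big(\tau\sqrt N\,r+r^2/2\big)\ge-\eta^2d^2\tau^2N/(2c)>-\eta\tau^2.$$

A corner nearest to a global minimiser must therefore be a maximum cut.

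Maximum cut is NP-hard. Under the exponential time hypothesis, it has no $2^{o(N)}$ algorithm on multigraphs with $O(N)$ edges. This follows from the sparsification lemma of Impagliazzo et al. (2001) and the linear-size reductions in Papadimitriou (1994, Chapter 9). Since $k=2N$, both assertions follow. □

## Bibliography

Balogh, J., R. Morris, and W. Samotij (2015). Independent sets in hypergraphs. *Journal of the American Mathematical Society* 28, 669–709.

Belloni, A. and V. Chernozhukov (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19, 521–547.

Bertsimas, D., A. King, and R. Mazumder (2016). Best subset selection via a modern optimization lens. *The Annals of Statistics* 44, 813–852.

Chen, Y., D. Ge, M. Wang, Z. Wang, Y. Ye, and H. Yin (2017). Strong NP-hardness for sparse optimization with concave penalty functions. *International Conference on Machine Learning*. arXiv:1501.00622.

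Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96, 1348–1360.

Feng, L. and C.-H. Zhang (2019). Sorted concave penalized regression. *The Annals of Statistics* 47, 3069–3098.

Frank, M. and P. Wolfe (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3, 95–110.

Impagliazzo, R., R. Paturi, and F. Zane (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 512–530.

Kim, Y. and S. Kwon (2012). Global optimality of nonconvex penalized estimators. *Biometrika* 99, 315–325.

Kleitman, D. J. and K. J. Winston (1982). On the number of graphs without 4-cycles. *Discrete Mathematics* 41, 167–172.

Kozlov, M. K., S. P. Tarasov, and L. G. Khachiyan (1979). Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady* 20, 1108–1111.

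Kuchibhotla, A. K., L. D. Brown, A. Buja, E. I. George, and L. Zhao (2023). Uniform-in-submodel bounds for linear regression in a model-free framework. *Econometric Theory* 39, 1202–1248.

Kuelbs, J. and W. V. Li (1993). Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis* 116, 133–157.

Liu, H., T. Yao, and R. Li (2016). Global solutions to folded concave penalized nonconvex learning. *The Annals of Statistics* 44, 629–659.

Loh, P.-L. and M. J. Wainwright (2017). Support recovery without incoherence: A case for nonconvex regularization. *The Annals of Statistics* 45, 2455–2482.

NPR. *Nonconvex Penalised Regression and Post-Selection Least Squares Estimation under High Dimensions: a Local Asymptotic Perspective*. Supplementary material.

Papadimitriou, C. H. (1994). *Computational Complexity*. Addison-Wesley.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62, 626–633.

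Wang, L., Y. Kim, and R. Li (2013). Calibrating nonconvex penalized regression in ultra-high dimension. *The Annals of Statistics* 41, 2505–2536.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics* 38, 894–942.

Zhang, C.-H. and T. Zhang (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science* 27, 576–593.

Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research* 11, 1081–1107.

Zhao, S., D. Witten, and A. Shojaie (2021). In defense of the indefensible: A very naïve approach to high-dimensional inference. *Statistical Science* 36, 562–577.
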